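# Maximum entropy based testing in dense network models: an elementary proof of consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Karmakar and Lahiry test statistical network models using the Lagrange multiplier of a constrained maximum entropy (*abbrv.* MaxEnt) problem. Their central theorem identifies the limit of this multiplier for dense exponential random graph models (*abbrv.* ERGM). Its proof uses the large deviation principle for random graphs, Euler–Lagrange equations for graphons, and nonlinear large deviations.

In this paper we give a short proof that needs none of these tools. A second moment bound at three points compares the empirical objective with its mean. Revealing the edges one at a time gives the limit of that mean, and adding a constant to a graphon shows that the limit is strictly convex. All three steps are proved in full, for every ERGM parameter.

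We also prove that the multiplier is asymptotically normal about its finite-size population value. This yields the goodness-of-fit and two sample tests. It also replaces the sharp rate originally stated under the alternative, whose limiting constant turns out to have a zero denominator.

## 1 Introduction

Subgraph counts are among the most common summaries of network data, and it is natural to test a random graph model by asking whether it predicts them correctly. In this article we observe $n$ independent graphs on $m$ vertices, where $m$ grows with $n$, and study a test statistic built from the counts of one motif.

### 1.1 Testing based on maximum entropy

Ghosh, Karmakar and Lahiry [9] reweight the sample so that its average motif count equals the value predicted by the null hypothesis. Among all such weights they choose those of largest entropy. Their statistic is the Lagrange multiplier $\hat\lambda_n$ of this problem, in analogy with the test of Aitchison and Silvey [1].

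They treat graphs of fixed size, sparse graphs and dense graphs. The first two cases use classical estimating equation arguments, and we do not revisit them. The main work of [9] is the dense case. There $\hat\lambda_n$ converges to a constant $\lambda^\circ$ defined by a variational problem over graphons [9, Theorems 3.7 and 3.8]. We call this pair of statements the *main theorem*.

### 1.2 Connection to large deviations

The proof in [9] has two stages. At the population level it uses the free energy formula of Chatterjee and Diaconis [4], which rests on the large deviation principle of [6] and so on the regularity lemma. Strict convexity is deduced from the Euler–Lagrange equation of a maximizing graphon.

At the sample level, the logarithm of the empirical frequency of each graph is treated as a random Hamiltonian. Its first two derivatives and the complexity of its gradient are estimated, and the theorem of Chatterjee and Dembo [3] is applied. The rate under the null further uses a concentration inequality [8] and a central limit theorem [15] for ERGMs.

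Shorter routes to such free energies are known. Augeri [2] proves a mean-field bound by transportation inequalities. Dupuis and Medvedev [7] prove the large deviation principle using the chain rule for entropy, a martingale estimate and compactness of the graphon space. We know of no other proof of the main theorem itself.

**Our Contributions:**

*A short proof of the main theorem:* The sample-level stage reduces to the single variance bound (B.2). Strict convexity follows from comparing a graphon $W$ with $W\pm s$, so we never need a maximizing graphon to exist. We also prove the free energy formula, so that no difficulty is left inside a citation. The only probabilistic inequalities used are those of Jensen, Chebyshev and Hoeffding. The ferromagnetic, subcritical and strict balance assumptions of [9] are not needed.

*Sharp rates:* We prove a central limit theorem for $\hat\lambda_n$. A distributional limit in the dense regime was conjectured in [9, Section 4]. We also show that [9, Theorem 3.10] cannot hold as stated, and that [9, Theorem 3.9] requires the exact null hypothesis used in its proof.

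*Borrowed ideas:* Our upper bound on the free energy is the chain rule and martingale argument of [7, Section 5.2], with the compactness step replaced by the counting lemma of Lovász and Szegedy [14]. That optimal graphons stay away from $0$ and $1$ is known from [4, Section 6]. The variance bound is the standard one of importance sampling (see [5] for finer results), and [9] applies Chebyshev's inequality to the frequency of each graph. Locating a minimizer by convexity [11] and a root by monotonicity [13] are classical devices. The former is also used in [9].

### 1.3 Outline of the paper

Section 2 defines the statistic, the model and the variational problem. Section 3 states the results, and Section 4 discusses them. The proofs are in the appendices. The complete proof of the main theorem consists of Appendices B.1 and C.

### 1.4 Notations

All graphs are finite and simple, and $v(F)$ and $e(F)$ are the numbers of vertices and edges of $F$. We fix a motif $H$ and put
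$$v=v(H),\qquad r=e(H)\ge1,\qquad A=|\mathrm{Aut}(H)|.$$
For a graph $G$ on $[m]=\{1,\dots,m\}$, let $t(F,G)=\hom(F,G)/m^{v(F)}$ be the homomorphism density. Let $H(G)=\mathrm{inj}(H,G)/A$ be the number of copies of $H$. At most $\binom v2m^{v-1}$ maps $V(H)\to[m]$ fail to be injective, so uniformly in $G$,
$$\frac{H(G)}{m^v}=\frac{t(H,G)}A+O(1/m).\tag{1.1}$$
We write $\operatorname{logit}u=\log\frac u{1-u}$. The symbols $\xrightarrow P$ and $\xrightarrow d$ denote convergence in probability and in distribution.

## 2 Background

### 2.1 Hypothesis testing via the MaxEnt principle

Let $\mathcal G_1,\dots,\mathcal G_n$ be i.i.d. graphs on $[m]$, and let $h_0=h_0(m)$ be the count predicted by the null. Set
$$a_m=\frac{h_0}{m^v},\qquad Y_i=\frac{H(\mathcal G_i)-h_0}{m^{v-2}},\qquad Y=Y_1 .$$
The entropy maximizing weights subject to $\sum_iw_iY_i=0$ have the form $w_i\propto e^{-\lambda Y_i}$. This leads to the empirical and population objectives
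$$F_n(\lambda)=\frac1n\sum_{i=1}^ne^{-\lambda Y_i},\qquad M_m(\lambda)=\mathbb E\,e^{-\lambda Y}.$$
Their critical points are denoted by $\hat\lambda_n$ and $\lambda_m$. If $F_n$ does not have exactly one critical point, we set $\hat\lambda_n=0$.

### 2.2 Exponential random graph model

Let $T_1=K_2$, and let $T_2,\dots,T_K$ have at least two edges each. For $\beta\in\mathbb R^K$, the ERGM is the law
$$\mathbb P_\beta(G)\propto\exp\Big(m^2\sum_k\beta_k\,t(T_k,G)\Big).$$
It is *ferromagnetic* if $\beta_k\ge0$ for $k\ge2$. This includes the Erdős–Rényi model $G(m,p)$, for which $K=1$ and $2\beta_1=\operatorname{logit}p$.

It is *subcritical* if the map $u\mapsto\operatorname{logit}^{-1}\big(2\sum_k\beta_ke(T_k)u^{e(T_k)-1}\big)$ has a unique fixed point and has derivative less than $1$ there.

### 2.3 Graph limits

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. With $I(u)=u\log u+(1-u)\log(1-u)$, put
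$$t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\,dx,\qquad I(W)=\iint I(W(x,y))\,dx\,dy .$$
A symmetric $m\times m$ matrix with entries in $[0,1]$ is identified with the corresponding step graphon. For an adjacency matrix, the two definitions of $t(F,\cdot)$ agree.

A *Hamiltonian* is a finite sum $U=\sum_F\gamma_F\,t(F,\cdot)$ with real coefficients. Let $L(U)=\sum_F|\gamma_F|e(F)$. Replacing one factor at a time in each product gives
$$|U(W)-U(W')|\le L(U)\,\|W-W'\|_1 .\tag{2.1}$$
Define
$$Z_m(U)=\sum_Ge^{m^2U(G)},\qquad \psi(U)=\sup_W\Big\{U(W)-\tfrac12I(W)\Big\}.$$
The Hamiltonians and limiting objectives that concern us are
$$U_\lambda=\sum_k\beta_k\,t(T_k,\cdot)-\frac\lambda A\,t(H,\cdot),\qquad \mathfrak g_a(\lambda)=a\lambda+\psi(U_\lambda)-\psi(U_0).$$

## 3 Main Results

### 3.1 Generalities

The sample is drawn from $\mathbb P_\beta$, where $\beta\in\mathbb R^K$ is arbitrary. As in [9], the size $m=m_n$ satisfies
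$$m\to\infty,\qquad m^2=o(\log n).\tag{3.1}$$
We allow either of two conditions on the centering.

- **(C1)** $a_m\to a\in(0,1/A)$. In this case we define $p_0\in(0,1)$ by $a=p_0^r/A$.
- **(C2)** $h_0=\mathbb E_{\beta_0}H(G)$ for an arbitrary fixed ERGM parameter $\beta_0$.

**Remarks:**

1. The function $\mathfrak g$ of [9] is written as $\mathfrak g_{a_m}$ under (C2), and is later used as its limit $\mathfrak g_a$. We prove the theorem in both forms.
2. The "critical point" of $\mathfrak g$ in [9] must be understood as its minimizer. Even for Erdős–Rényi data, $\mathfrak g_a$ can have a corner there (Appendix D.4).

### 3.2 Networks of growing size: the dense regime

#### 3.2.1 Consistency of the Lagrange multiplier

The following statement contains Theorems 3.7 and 3.8 of [9].

**Theorem 3.1 (Main theorem).** *For each $a\in(0,1/A)$, the function $\mathfrak g_a$ is strictly convex and has a unique minimizer $\lambda^\circ(a)$.*

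*Assume (3.1) and one of (C1), (C2). Then $M_m$ has a unique critical point for all large $m$, and $F_n$ has a unique critical point with probability tending to one. Moreover:*

*(i) under (C1), with $\lambda^\circ=\lambda^\circ(a)$, we have $\lambda_m\to\lambda^\circ$ and $\hat\lambda_n\xrightarrow P\lambda^\circ$;*

*(ii) under (C2), we have $\lambda_m-\lambda^\circ(a_m)\to0$ and $\hat\lambda_n-\lambda^\circ(a_m)\xrightarrow P0$.*

#### 3.2.2 Sharp rates

The fluctuations of $\hat\lambda_n$ are centered at $\lambda_m$.

**Theorem 3.2.** *Assume (3.1) and one of (C1), (C2), and let*
$$\sigma_m^2=\frac{\mathbb E[Y^2e^{-2\lambda_mY}]}{\big(\mathbb E[Y^2e^{-\lambda_mY}]\big)^2}.$$
*Then $\sigma_m=n^{o(1)}$ and*
$$\frac{\sqrt n\,(\hat\lambda_n-\lambda_m)}{\sigma_m}\xrightarrow d\mathcal N(0,1).$$
*In particular, $m^2(\hat\lambda_n-\lambda_m)\xrightarrow P0$. Under the null hypothesis $\mathbb EY=0$ we have $\lambda_m=0$, and hence $m^2\hat\lambda_n\xrightarrow P0$.*

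The last conclusion is that of [9, Theorem 3.9]. That theorem is stated under the hypothesis $\lambda^\circ=0$, but its proof uses $\mathbb EY=0$.

For $\lambda^\circ<0$, Theorem 3.10 of [9] asserts that $m^2(\hat\lambda_n-\lambda^\circ)$ converges to $A/((u^*)^r-p_0^r)$. Here $u^*$ is the maximizer, assumed unique, of $f_{\lambda^\circ}$ on $[0,1]$, where
$$f_\lambda(u)=\sum_k\beta_ku^{e(T_k)}-\frac\lambda Au^r-\frac12I(u).$$
The next result explains why both statements must be amended.

**Proposition 3.1.** *(i) Assume (C1). If $\beta$ is ferromagnetic, $\lambda^\circ<0$, and $f_{\lambda^\circ}$ has a unique maximizer $u^*$, then $u^*=p_0$.*

*(ii) Assume (3.1), let $H=K_2$, and draw the sample from $G(m,p)$ with $0<p\le\frac12$. Define $h_0$ by (C2), using one of the following ferromagnetic subcritical null models:*

- *(a) the model $G(m,\frac12)$;*
- *(b) the edge–two-star model with $\beta_0=(-\frac12,\frac12)$.*

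*In both cases (C1) holds with $p_0=\frac12$, and $\lambda^\circ=\operatorname{logit}p$. However, $m^2(\hat\lambda_n-\lambda^\circ)$ tends in probability to $0$ in case (a) and to $+\infty$ in case (b).*

By (i), the constant in [9, Theorem 3.10] is never defined. By (ii) with $p<\frac12$, no other function of $(\beta,H,p_0)$, finite or infinite, can replace it. By (ii)(b) with $p=\frac12$, the condition $\lambda^\circ=0$ alone does not give $m^2\hat\lambda_n\xrightarrow P0$. The tests of [9] nevertheless remain valid, as we now show.

#### 3.2.3 Goodness-of-fit test

**Test 3.1** ([9]). *Choose $c_n\to\infty$ with $c_n=o(m^2)$, and reject $\mathbb H_0:\mathbb EY=0$ when $\hat\lambda_n<-1/c_n$.*

**Corollary 3.1.** *Assume (3.1) and (C1). The rejection probability of Test 3.1 tends to $0$ under $\mathbb H_0$, and to $1$ when $\lambda^\circ<0$. The same holds for the two-sided rule $|\hat\lambda_n|>1/c_n$, with $\lambda^\circ\neq0$ in place of $\lambda^\circ<0$.*

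*Proof.* Under $\mathbb H_0$, Theorem 3.2 gives $c_n\hat\lambda_n\xrightarrow P0$. Under the alternatives, $\hat\lambda_n\xrightarrow P\lambda^\circ$ by Theorem 3.1, while $1/c_n\to0$. ∎

#### 3.2.4 Two sample test

**Theorem 3.3.** *Assume (3.1) and (C1), and let $p,\tilde p\in(0,p_0)$. Compute $\hat\lambda_n$ and $\tilde\lambda_n$, with the same $h_0$, from samples of size $n$ from $G(m,p)$ and $G(m,\tilde p)$. Then*
$$m^2(\hat\lambda_n-\tilde\lambda_n)\xrightarrow P\begin{cases}0,&p=\tilde p,\\+\infty,&p>\tilde p,\\-\infty,&p<\tilde p.\end{cases}$$

Thus, for any $c>0$, rejecting $p=\tilde p$ when $|\hat\lambda_n-\tilde\lambda_n|>c/m^2$ gives a consistent test.

This is [9, Theorem 3.11] with $p_0=1-\epsilon$, the value taken in its proof. The centering $\binom mv(1-\epsilon)^r$ printed there gives this value when $H$ is a clique. For other motifs we read it with the additional factor $v!/A$.

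### 3.3 A few key technical ingredients

Theorem 3.1 rests on two lemmas. The first is a quantitative form of the formula of [4, Theorem 3.1].

**Lemma 3.1 (Free energy).** *For every Hamiltonian $U$,*
$$m^{-2}\log Z_m(U)=\psi(U)+O(m^{-1/2}).$$

**Lemma 3.2 (Strict convexity).** *The function $\lambda\mapsto\psi(U_\lambda)$ is strictly convex on $\mathbb R$.*

## 4 Discussion

The proof is short because of the growth condition (3.1). It makes every quantity of size $e^{O(m^2)}$ equal to $n^{o(1)}$, so sampling error can be controlled without any information on the structure of the model. The structure is needed only to identify the deterministic limit of $\lambda_m$.

The bound (B.2) also shows that Theorem 3.1(i) holds whenever $m\to\infty$ and $\liminf m^{-2}\log n>2|\lambda^\circ|$. Finding the best constant is a question of the kind studied in [5].

We have not determined the bias $\lambda_m-\lambda^\circ$ in general. It is zero in the first example of Proposition 3.1 and at least $1/m$ in the second.

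## A Proof Outline

- **Theorem 3.1.** A convex function that is larger at $\lambda^\circ\pm\varepsilon$ than at $\lambda^\circ$ has its minimum in between. Lemma 3.2 gives these inequalities for $\mathfrak g_a$. Lemma 3.1 transfers them to $M_m$, and Chebyshev's inequality transfers them to $F_n$.
- **Theorem 3.2.** The event $\hat\lambda_n\le\lambda$ is determined by the sign of $F_n'(\lambda)$, which is an i.i.d. average.
- **Proposition 3.1 and Theorem 3.3.** For ferromagnetic $\beta$ and $\lambda\le0$, the variational problem is one-dimensional and can be examined directly.

## B Proofs of the main theorems

### B.1 Proof of Theorem 3.1

*The limit.* By Lemma 3.2, $\mathfrak g_a$ is strictly convex. It is finite on $\mathbb R$, hence continuous. The graphons $W\equiv0$ and $W\equiv1$ give
$$\psi(U_\lambda)\ge\max\Big\{0,\ \sum_k\beta_k-\lambda/A\Big\}.$$
Since $0<a<1/A$, it follows that $\mathfrak g_a(\lambda)\to\infty$ as $|\lambda|\to\infty$. So $\mathfrak g_a$ has a unique minimizer $\lambda^\circ=\lambda^\circ(a)$.

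*Pointwise convergence.* Assume (C1) and fix $\lambda$. By (1.1) and Lemma 3.1,
$$\frac{\log M_m(\lambda)}{m^2}=a_m\lambda+\frac1{m^2}\log\frac{Z_m(U_\lambda)}{Z_m(U_0)}+O(1/m)\longrightarrow\mathfrak g_a(\lambda).\tag{B.1}$$
For large $m$, both $H(G)$ and $h_0$ lie in $[0,m^v]$, so $|Y|\le m^2$. The positive variable $e^{-\lambda Y}/M_m(\lambda)$ therefore has mean one and is at most $e^{2|\lambda|m^2}$. By (3.1),
$$\operatorname{Var}\frac{F_n(\lambda)}{M_m(\lambda)}\le\frac{e^{2|\lambda|m^2}}n\longrightarrow0.\tag{B.2}$$
Hence $F_n(\lambda)/M_m(\lambda)\xrightarrow P1$, and so $m^{-2}\log F_n(\lambda)\xrightarrow P\mathfrak g_a(\lambda)$.

*Three points.* Fix $\varepsilon>0$. Since $\mathfrak g_a(\lambda^\circ\pm\varepsilon)>\mathfrak g_a(\lambda^\circ)$, with probability tending to one we have
$$F_n(\lambda^\circ-\varepsilon)>F_n(\lambda^\circ)\quad\text{and}\quad F_n(\lambda^\circ+\varepsilon)>F_n(\lambda^\circ).$$
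On this event $F_n$ has a critical point within $\varepsilon$ of $\lambda^\circ$. Also some $Y_i$ is nonzero, so $F_n''>0$ and there is no other critical point. By (B.1), the same argument applies to $M_m$ for all large $m$. This proves (i), including existence and uniqueness.

*The centering (C2).* By (2.1), changing one edge changes the exponent of $\mathbb P_{\beta_0}$ by a bounded amount. So the conditional probability of an edge, given all the others, lies in $[\eta,1-\eta]$ for some $\eta>0$ independent of $m$. Any $r$ given edges are then all present with probability in $[\eta^r,(1-\eta)^r]$. Every limit point of $Aa_m$ therefore lies in this interval.

Thus every subsequence has a further subsequence on which (C1) holds, and the proof of (i) applies along it. There $\mathfrak g_{a_m}\to\mathfrak g_a$ pointwise, so the three-point argument also gives $\lambda^\circ(a_m)\to\lambda^\circ(a)$. This proves all the assertions under (C2). ∎

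### B.2 Proof of Theorem 3.2

By the preceding proof, for large $m$ the numbers $\lambda_m$ are bounded and $a_m$ stays in a compact subset of $(0,1/A)$. Put
$$b=\mathbb E[Y^2e^{-\lambda_mY}],\qquad s^2=\mathbb E[Y^2e^{-2\lambda_mY}],$$
so that $\sigma_m=s/b$.

Let $R=e^{Cm^2}$, which is $n^{o(1)}$ by (3.1). If the constant $C$ is large enough, then for large $m$,
$$|Y|^je^{-\lambda Y}\le R\quad(1\le j\le3,\ |\lambda-\lambda_m|\le1),\qquad R^{-1}\le b,\,s\le R .$$
The upper bounds follow from $|Y|\le m^2$. For the lower bounds, the empty graph has probability at least $2^{-m^2}e^{-2\|\beta\|_1m^2}$, and on it $|Y|=a_mm^2\ge1$. In particular $R^{-2}\le\sigma_m\le R^2$.

Let $\Psi_n(\lambda)=-F_n'(\lambda)=\frac1n\sum_iY_ie^{-\lambda Y_i}$. At $\lambda_m$ the summands have mean zero and variance $s^2$, and are bounded by $R=o(s\sqrt n)$. Lindeberg's central limit theorem gives
$$\sqrt n\,\Psi_n(\lambda_m)/s\xrightarrow d\mathcal N(0,1).$$
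Chebyshev's inequality gives $\Psi_n'(\lambda_m)=-b+O_P(R/\sqrt n)=-b\,(1+o_P(1))$.

Fix $x\in\mathbb R$ and set $\delta=x\sigma_m/\sqrt n$, which tends to $0$. Since $|\Psi_n''|\le R$ within distance $1$ of $\lambda_m$, Taylor's formula yields
$$\frac{\sqrt n}s\Psi_n(\lambda_m+\delta)=\frac{\sqrt n}s\Psi_n(\lambda_m)-x\,(1+o_P(1))+O\Big(\frac{R^6}{\sqrt n}\Big)\xrightarrow d\mathcal N(-x,1).$$
With probability tending to one, $\Psi_n$ is strictly decreasing and vanishes at $\hat\lambda_n$. Therefore
$$\mathbb P(\hat\lambda_n\le\lambda_m+\delta)=\mathbb P\big(\Psi_n(\lambda_m+\delta)\le0\big)+o(1)\longrightarrow\mathbb P\big(\mathcal N(0,1)\le x\big).$$
The remaining claims follow from $m^2\sigma_m/\sqrt n\to0$ and $M_m'(0)=-\mathbb EY$. ∎

## C Proof of technical lemmas

### C.1 Proof of Lemma 3.1

For any law $\nu$ on graphs on $[m]$, Jensen's inequality gives
$$\log Z_m(U)\ge\mathbb E_\nu\big[m^2U(G)-\log\nu(G)\big].\tag{C.1}$$
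Equality holds for the law $\mu(G)=e^{m^2U(G)}/Z_m(U)$.

*Lower bound.* Fix $W$ and take independent uniform points $\xi_1,\dots,\xi_m\in[0,1]$. Given these points, let $\nu$ include each edge $ij$ independently with probability $W(\xi_i,\xi_j)$. Apply (C.1) and average over the points.

Each injective map $V(F)\to[m]$ is a homomorphism with probability $t(F,W)$. So the mean of $U(G)$ is $U(W)+O(1/m)$, uniformly in $W$. The mean of $\log\nu(G)$ is $\binom m2I(W)$. Since $|I|\le\log2$, taking the supremum over $W$ gives
$$m^{-2}\log Z_m(U)\ge\psi(U)-O(1/m).$$

*Upper bound.* Let $X$ be the adjacency matrix of a graph with law $\mu$. Reveal the entries $X_{ij}$, $i<j$, in a fixed order. Let $P_{ij}=P_{ji}$ be the conditional probability that $X_{ij}=1$ given the earlier entries, and set $P_{ii}=0$. Then
$$\log\mu(X)=\sum_{i<j}\big[X_{ij}\log P_{ij}+(1-X_{ij})\log(1-P_{ij})\big].$$
Conditioning each term on the earlier entries gives $\mathbb E\log\mu(X)=\sum_{i<j}\mathbb EI(P_{ij})=\frac{m^2}2\mathbb EI(P)$. Since $P$ is a graphon, the equality case of (C.1) yields
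$$\frac{\log Z_m(U)}{m^2}=\mathbb E\Big[U(X)-\frac12I(P)\Big]\le\psi(U)+\mathbb E\big[U(X)-U(P)\big].\tag{C.2}$$

We bound the last term using
$$D=\max_{S,S'\subseteq[m]}\Big|\sum_{i\in S,\,j\in S'}(X_{ij}-P_{ij})\Big| .$$
In $t(F,X)$, replace $X$ by $P$ on one edge of $F$ at a time. At each step, fix the images of all vertices other than the two ends of that edge. Because $F$ is simple, the remaining sum in the difference has the form $\sum_{i,j}y_iz_j(X_{ij}-P_{ij})$ with $y,z\in[0,1]^m$. A bilinear form takes its extreme values at $0$–$1$ vectors, so this sum is at most $D$ in absolute value. Hence
$$|U(X)-U(P)|\le L(U)\,D/m^2.\tag{C.3}$$

For fixed $S,S'$, the sum in the definition of $D$ equals $\sum_{i<j}c_{ij}(X_{ij}-P_{ij})$ with constants $c_{ij}\in\{0,1,2\}$. Given the earlier entries, each term has mean zero and lies in an interval of length at most $2$. Hoeffding's lemma [12] states that such a variable $\zeta$ satisfies $\mathbb Ee^{s\zeta}\le e^{s^2/2}$ for all real $s$.

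Apply this to the terms successively, and sum over the $4^m$ pairs $(S,S')$ and both signs. For $s>0$ we obtain
$$e^{s\mathbb ED}\le\mathbb Ee^{sD}\le2\cdot4^m\,e^{s^2m^2/4}.$$
The choice $s=m^{-1/2}$ gives $\mathbb ED\le3m^{3/2}$. By (C.2) and (C.3),
$$m^{-2}\log Z_m(U)\le\psi(U)+3L(U)\,m^{-1/2}.\qquad∎$$

### C.2 Proof of Lemma 3.2

Write $\Phi_\lambda=U_\lambda-\frac12I$. The function $\psi(U_\lambda)=\sup_W\Phi_\lambda(W)$ is a supremum of affine functions of $\lambda$, so it is convex. It suffices to show that for all $\lambda$ and all $\delta>0$,
$$\psi(U_{\lambda-\delta})+\psi(U_{\lambda+\delta})>2\psi(U_\lambda).\tag{C.4}$$

Since $I'(u)=\operatorname{logit}u$, we can choose $\kappa\in(0,\frac14)$ such that $|I'|\ge2L(U_\lambda)$ outside $[2\kappa,1-2\kappa]$. Truncate the values of a graphon $W$ to this interval, obtaining $W'$. This lowers $\frac12I$ by at least $L(U_\lambda)\|W-W'\|_1$. By (2.1), it lowers $U_\lambda$ by at most the same amount. So the supremum of $\Phi_\lambda$ may be restricted to graphons with $2\kappa\le W\le1-2\kappa$.

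For such $W$ and $|s|\le\kappa$, the graphon $W+s$ takes values in $[\kappa,1-\kappa]$, where $I''$ is bounded. Also $U_\lambda(W+s)$ is a polynomial in $s$ with bounded degree and coefficients. Hence
$$\Big|\frac{d^2}{ds^2}\Phi_\lambda(W+s)\Big|\le C,\qquad\frac d{ds}t(H,W+s)\ge\kappa^{r-1},$$
with $C$ independent of $W$ and $s$. For $0<s\le\kappa$ it follows that
$$\begin{aligned}\psi(U_{\lambda-\delta})+\psi(U_{\lambda+\delta})&\ge\Phi_{\lambda-\delta}(W+s)+\Phi_{\lambda+\delta}(W-s)\\&=\Phi_\lambda(W+s)+\Phi_\lambda(W-s)+\frac\delta A\big[t(H,W+s)-t(H,W-s)\big]\\&\ge2\Phi_\lambda(W)-Cs^2+\frac{2\delta\kappa^{r-1}}A\,s .\end{aligned}$$
Take the supremum over $W$, and then take $s$ small. This proves (C.4). ∎

## D The ferromagnetic case

Nothing in this appendix is used for Theorems 3.1 and 3.2.

### D.1 Reduction to constant graphons

The arithmetic–geometric mean inequality gives $t(F,W)\le\iint W^{e(F)}$, with equality when $e(F)=1$. Suppose that every graph with at least two edges has a nonnegative coefficient in $U$. Regarding $u\in[0,1]$ as a constant graphon, we obtain, as in [4, Theorem 4.1],
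$$\psi(U)=\max_{0\le u\le1}\Big\{U(u)-\tfrac12I(u)\Big\}.\tag{D.1}$$

Now assume (C1) and let $\beta$ be ferromagnetic. For $\lambda\le0$, choose a maximizer $u_\lambda$ of $f_\lambda$. Then $\psi(U_\lambda)=f_\lambda(u_\lambda)$, while $\psi(U_{\lambda'})\ge f_{\lambda'}(u_\lambda)$ for every $\lambda'$. Therefore
$$\mathfrak g_a(\lambda)-\mathfrak g_a(\lambda')\le(\lambda-\lambda')\,\frac{p_0^r-u_\lambda^r}A.\tag{D.2}$$

**Lemma D.1.** *In this setting, if $\lambda^\circ<0$, then $f_{\lambda^\circ}$ has maximizers $u_-$ and $u_+$ with $u_-\le p_0\le u_+$.*

*Proof.* Take $\lambda'=\lambda^\circ$ in (D.2), so that the left side is nonnegative. Then $u_\lambda\le p_0$ for $\lambda^\circ<\lambda\le0$, and $u_\lambda\ge p_0$ for $\lambda<\lambda^\circ$. By continuity, every limit point of $u_\lambda$ as $\lambda\to\lambda^\circ$ maximizes $f_{\lambda^\circ}$. Take one limit point from each side. ∎

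### D.2 Proof of Proposition 3.1

Part (i) is immediate from Lemma D.1.

For (ii), the map in the definition of subcriticality is constant in case (a). In case (b) it is $u\mapsto\operatorname{logit}^{-1}(2u-1)$, whose derivative lies in $(0,\frac12]$. So both null models are subcritical.

Let $q_m$ be the probability of a given edge under the null, so that $h_0=\binom m2q_m$. Tilting $G(m,p)$ by $e^{-\lambda Y}$ gives an Erdős–Rényi law whose edge probability has logit equal to $\operatorname{logit}p-\lambda$. At $\lambda_m$ the tilted mean of $Y$ vanishes, so
$$\lambda_m=\operatorname{logit}p-\operatorname{logit}q_m .$$
In case (a), $q_m=\frac12$, and the claims follow from Theorems 3.1 and 3.2. By the same theorems, in case (b) it suffices to show that $q_m\to\frac12$ and $\operatorname{logit}q_m\le-1/m$.

Let $U$ be the null Hamiltonian in case (b). On constants, $U(u)=\frac12(u-\frac12)^2-\frac18$. Since $I''\ge4$, we have $I(u)\ge I(\frac12)+2(u-\frac12)^2$. So (D.1) gives, for every real $s$,
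$$\psi\big(U+s\,t(K_2,\cdot)\big)-\psi(U)\le\frac s2+\frac{s^2}2 .$$
By Jensen's inequality and Lemma 3.1, $s\,\mathbb E_{\beta_0}t(K_2,G)\le\frac s2+\frac{s^2}2+o(1)$. Since $\mathbb E_{\beta_0}t(K_2,G)=(1-\frac1m)q_m$, taking small $s$ of either sign gives $q_m\to\frac12$.

Next put $\omega_{ij}=1$ if the edge $ij$ is absent and $\omega_{ij}=-1$ otherwise. In terms of the degrees $d_i$,
$$m^2U(G)+\frac{m^2}8=\frac1{2m}\sum_i\Big(d_i-\frac m2\Big)^2=\frac1{8m}\sum_i\Big(1+\sum_{j\ne i}\omega_{ij}\Big)^2=\frac{\omega_{12}}{2m}+Q(\omega),$$
where $Q$ is a polynomial with nonnegative coefficients.

Every monomial has a nonnegative sum over $\{\pm1\}^{\binom m2}$. Expanding the exponential therefore gives $\sum_\omega\omega_{12}e^{Q(\omega)}\ge0$, which is Griffiths' first inequality [10]. Restoring the factor $e^{\omega_{12}/(2m)}$, we get $(1-q_m)/q_m\ge e^{1/m}$, as required. ∎

### D.3 Proof of Theorem 3.3

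If $p=\tilde p$, the two samples have the same $\lambda_m$, and Theorem 3.2 gives the claim. By symmetry and Theorem 3.1, it remains to show that $p<\tilde p$ implies $\lambda^\circ<\tilde\lambda^\circ$. Tildes refer to the second model.

For $G(m,p)$, the function $f_0$ has the unique maximizer $p$. So $u_\lambda\to p<p_0$ as $\lambda\uparrow0$. By (D.2) with $\lambda'=0$, we have $\mathfrak g_a(\lambda)<\mathfrak g_a(0)$ for negative $\lambda$ close to $0$. Convexity gives $\lambda^\circ<0$, and likewise $\tilde\lambda^\circ<0$.

Suppose that $\lambda^\circ\ge\tilde\lambda^\circ$. Then
$$\Delta(u):=\tilde f_{\tilde\lambda^\circ}(u)-f_{\lambda^\circ}(u)=\frac{\operatorname{logit}\tilde p-\operatorname{logit}p}2\,u+\frac{\lambda^\circ-\tilde\lambda^\circ}A\,u^r$$
has a strictly positive derivative on $[0,1]$.

By Lemma D.1, $f_{\lambda^\circ}$ has a maximizer $u\ge p_0$, and $\tilde f_{\tilde\lambda^\circ}$ has a maximizer $\tilde u\le p_0$. Maximality gives $\Delta(\tilde u)\ge\Delta(u)$, which forces $u=\tilde u=p_0$. Both functions then have zero derivative at the interior point $p_0$. This contradicts $\Delta'(p_0)>0$. ∎

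### D.4 A corner of the limiting objective

This example justifies Remark 2 of Section 3.1. Let $H$ be the two-star and let the null be $G(m,\frac12)$. Draw the sample from $G(m,p)$ with $\ell=\operatorname{logit}p<-2$.

The function $f_\ell(u)=\frac\ell2u(1-u)-\frac12I(u)$ is symmetric about $\frac12$, and $f_\ell''(\frac12)=-\ell-2>0$. It therefore has maximizers on both sides of $p_0=\frac12$. By (D.2), each maximizer $u$ gives a supporting line to $\mathfrak g_a$ at $\ell$ with slope $(p_0^2-u^2)/2$. These slopes take both signs, so $\ell$ minimizes $\mathfrak g_a$ and $\mathfrak g_a$ is not differentiable there.
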